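\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\newcommand{\head}[1]{\vspace{0.1in}\noindent{\bf #1}}
\journal{arXiv}
\begin{document}

\begin{frontmatter}

\title{Two-sample empirical likelihood regions for regression realize every finite connected homotopy type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The two-sample extended empirical likelihood of Tsao and Wu rests on a mapping that is meant to be a bijection when the likelihood contours are nested. We determine how far this picture holds for the difference between two $p$-dimensional least squares coefficient vectors, with data in general position. The contours always bound nested connected open sets, and one-sample regions are always topological balls. However, every finite connected simplicial complex is homotopy equivalent to a two-sample region, original or first-order extended, at any prescribed confidence level. This occurs on an open set of data once $p$ and the sample sizes are large enough. A continuous bijection from the two-sample domain onto the parameter space exists for all data if and only if $p\le2$. We also consider populations that vary with the sample sizes and have bounded standardized covariates and estimating functions. If the linear models may be misspecified, the worst asymptotic coverage of the two-sample regions is exponentially small in $p$, although the one-sample calibration is uniformly correct.
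\end{abstract}

\end{frontmatter}

\section{Introduction}

A basic two-sample problem is to compare two regression models through the difference between their coefficient vectors. Empirical likelihood (Owen, 2001; Qin and Lawless, 1994) is attractive here because it needs no common error distribution and lets the data determine the shape of the confidence region. See Zi et al.\ (2012) and Ciuperca and Salloum (2015). Little is known about which shapes can arise. Regions for a mean are convex, so regions for a continuous function of means are connected (Owen, 1990; Hall and La Scala, 1990), but regions for regression coefficients need not be convex (Owen, 1991).

Shape matters for the extended empirical likelihood (EEL), which stretches the contours of the original empirical likelihood (OEL) until they fill the parameter space. The method was developed for means by Tsao and Wu (2013) and Wu and Tsao (2013), and for estimating equations by Tsao and Wu (2014a). Tsao and Wu (2014b) gave the two-sample version for estimating equations and applied it to two simple linear regressions. Their Condition 5 requires the contours to be nested boundaries of connected regions. They stated that this condition makes their mapping a bijection, left open how to verify it, and reported no example in which it fails.

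In this paper, we settle these questions for least squares estimating equations. Our main result is a complete list of the homotopy types of two-sample regions as the dimension varies. A one-sample region is always a topological ball, whereas a two-sample region can have the homotopy type of any finite connected simplicial complex. Thus no guarantee on the homotopy type beyond connectedness and finiteness is possible. We are not aware of an earlier result of this kind for empirical likelihood.

In Section 2, we verify Condition 5, with the regions taken to be open, and find the smallest dimensions in which holes occur. In Section 3, we show that for $p\ge3$ there are data for which no continuous mapping, of whatever form, is a bijection from the domain onto $\R^p$. We then state the main result. In Section 4, we use one of our constructions to show that, when the linear models may be misspecified and $p$ is large, the two-sample chi-square calibration fails badly to be uniform. Neither a small change of critical value nor a small expansion repairs it.

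All proofs are in the Appendix. They borrow Jacobi's formula for weighted least squares (see Ben-Tal and Teboulle, 1990), the curve of matrix weighted averages of Chamberlain and Leamer (1976), and the retraction along normals of Niyogi et al.\ (2008). Our planar argument is related to the separation of two monotone polygons by Toussaint and ElGindy (1984). The nearest geometric result known to us is that of Dong (2008): the bounded cells of a generic hyperplane arrangement form a ball. This union of cells is the closure of the one-sample domain.

\section{Two-sample original empirical likelihood (OEL) for linear regression}

Let samples $A$ and $B$ consist of $m$ and $n$ observations $(x_i,y_i)\in\R^p\times\R$, and let $N=m+n$. The estimating function is
\[ g_i(\theta)=x_i(y_i-x_i^T\theta). \]
An intercept, that is, a covariate identically equal to one, is allowed but not imposed. We say that a sample is in \emph{general position} if its size exceeds $p$, any $p$ of the $x_i$ are linearly independent, and any $p+1$ of the $(x_i,y_i)$ are linearly independent. This condition is open and dense, also among samples with an intercept.

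For positive weights $w_1,\dots,w_m$ with sum one, put $\Sigma(w)=\sum w_ix_ix_i^T$ and
\[ \beta_A(w)=\Sigma(w)^{-1}\sum w_ix_iy_i,\qquad D(w)=-2\sum\log(mw_i). \]
The one-sample empirical log-likelihood ratio is $l_A(\theta)=\min\{D(w):\beta_A(w)=\theta\}$, where the minimum over the empty set is $+\infty$. Define $\beta_B(w')$, $D(w')$ and $l_B$ in the same way, and let $\Delta(w,w')=\beta_B(w')-\beta_A(w)$. The two-sample OEL, as defined in equation (2) of Tsao and Wu (2014b), is
\begin{align}
l(\pi)&=\min\{D(w)+D(w'):\Delta(w,w')=\pi\}\nonumber\\
&=\min_w\,[D(w)+l_B\{\pi+\beta_A(w)\}]. \label{oel}
\end{align}
It vanishes only at the difference $\tilde\pi$ of the two least squares estimates. Its domain, regions and contours are
\[ \Pi=\{l<\infty\},\qquad \C_\tau=\{l\le\tau\},\qquad c(\tau)=\{l=\tau\}. \]
The OEL confidence region is $\C_\tau$ with $\tau$ a quantile of $\chi^2_p$. A Bartlett correction changes only the value of $\tau$. We begin with the properties that always hold.

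\head{Theorem 1.} \emph{Suppose that both samples are in general position, and let $\tau>0$.}
\begin{itemize}
\item[(i)] \emph{The set $\{l_A\le\tau\}$ is homeomorphic to a closed ball, and $\{l_A<\infty\}$ is homeomorphic to $\R^p$.}
\item[(ii)] \emph{The domain $\Pi$ is open and $l$ is continuous on it. The set $\{l<\tau\}$ is open and connected, with closure $\C_\tau$ and boundary $c(\tau)$. The region $\C_\tau$ is homeomorphic to a finite connected simplicial complex.}
\item[(iii)] \emph{If $p\le2$, then $\Pi$ is homeomorphic to $\R^p$.}
\end{itemize}

By (ii), Condition 5 holds when the region attached to $c(\tau)$ is the open set $\{l<\tau\}$. The next theorem shows that it nevertheless allows holes.

\head{Theorem 2.} \emph{In each case below, the stated property holds on a non-empty open set of data in general position.}
\begin{itemize}
\item[(i)] \emph{For $p\ge3$, $m\ge p+3$ and $n\ge p+1$, the domain $\Pi$ is not simply connected. The open set contains data with an intercept.}
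\item[(ii)] \emph{For $p\ge3$, $m\ge2p$, $n\ge p+1$ and any given $\tau>0$, the region $\C_\tau$ is not simply connected.}
\item[(iii)] \emph{For $p=2$ and some $m$, $n$ and $\tau$, the region $\C_\tau$ is not simply connected and $l$ has a local maximum in $\Pi$.}
\end{itemize}

By Theorem 1, the dimensions in (i) and (iii) are the smallest possible. In the smallest case of (i), sample $A$ is simply the quadratic regression of $t^3$ on $t=\pm1,\pm2,\pm3$. A local maximum with value $\tau'$ lies both on $c(\tau')$ and in the interior of $\C_{\tau'}$. Hence, if Condition 5 is read as saying that each contour is the boundary of the closed confidence region, then (iii) is a counterexample.

\section{Two-sample extended empirical likelihood (EEL) for linear regression}

\subsection{Limits of the composite similarity mapping}

The first-order EEL, which Tsao and Wu (2014b) recommend, uses the mapping
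\[ h(\pi)=\tilde\pi+\Big\{1+\frac{l(\pi)}{2N}\Big\}(\pi-\tilde\pi),\qquad \pi\in\Pi. \]
This mapping is onto $\R^p$, because $l$ tends to infinity where a ray from $\tilde\pi$ first leaves $\Pi$. The EEL $l^*(\pi)$ is the value of $l$ at the preimage closest to $\pi$. That preimage is the one with the smallest value of $l$, so the EEL region is
\[ \C^*_\tau=\{l^*\le\tau\}=h(\C_\tau). \]

\head{Corollary 1.} \emph{A continuous bijection from $\Pi$ onto $\R^p$ exists for all data in general position if and only if $p\le2$. For the data of Theorem 2(i), $h$ is not injective and $l^*$ is discontinuous.}

\vspace{0.1in}
Thus Condition 5, in the form verified above, does not imply that $h$ is a bijection, and no other continuous expansion factor can restore this property. By Theorem 1(i), this obstruction does not arise with one sample.

\subsection{Homotopy types of the confidence regions}

Theorem 1(ii) says that each $\C_\tau$ is a finite connected complex. Our main result is the converse, up to homotopy equivalence.

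\head{Theorem 3.} \emph{Let $K$ be a finite connected simplicial complex. There is a $p_0$ with the following property. For every $p\ge p_0$ and all sufficiently large $m$ and $n$, there is a non-empty open set of data in general position on which $\C_\tau$ and $\C^*_\tau$ are both homotopy equivalent to $K$ for every $\tau\in[p/2,2p]$. The open set contains data with an intercept.}

\vspace{0.1in}
Any fixed quantile of $\chi^2_p$ is $p+O(p^{1/2})$, so the theorem applies at any prescribed confidence level. For instance, every finitely presented group is the fundamental group of a 95\% two-sample region.

The open sets in Theorems 2 and 3 have positive probability under two linear models with non-degenerate normal covariates and errors. Such models satisfy Conditions 1--4 of Tsao and Wu (2014b). We do not claim that this probability is large.

\section{Application to coverage accuracy}

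We now suppose that the two samples are independent random samples. For a distribution of $(x,y)$, define $\theta_0$ by $E\{x(y-x^T\theta_0)\}=0$, and put $g=x(y-x^T\theta_0)$, $\Sigma=E(xx^T)$ and $\Omega=E(gg^T)$. Let $\mathcal P_p$ be the class of distributions with bounded support and a Lebesgue density such that
\begin{equation}
\|\Sigma^{-1/2}x\|\le2\sqrt p\quad\text{and}\quad\|\Omega^{-1/2}g\|\le2\sqrt p\quad\text{almost surely}. \label{class}
\end{equation}
Each member satisfies Conditions 1--4 of Tsao and Wu (2014b). Let $\pi_0$ be the true difference. Infima below are over pairs of populations in $\mathcal P_p$, and limits are taken as $m,n\to\infty$ with $p$ fixed.

\head{Theorem 4.} \emph{Let $\tau>0$.}
\begin{itemize}
\item[(i)] \emph{$P\{l_A(\theta_0)\le\tau\}\to P(\chi^2_p\le\tau)$ uniformly over $\mathcal P_p$.}
\item[(ii)] \emph{If both populations are also required to satisfy $E(y\mid x)=x^T\theta_0$, then $\liminf\,\inf P(\pi_0\in\C_\tau)\ge P(\chi^2_p\le\tau)$.}
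\end{itemize}

The estimating equation does not require a linear conditional mean, and without one part (ii) fails. To cover expansions as well, let
\[ \C_{\tau,\delta}=\{\tilde\pi+\gamma(\pi-\tilde\pi):\pi\in\C_\tau,\ 1\le\gamma\le1+\delta\}. \]

\head{Theorem 5.} \emph{There is an absolute constant $\delta>0$ such that, for all sufficiently large $p$ and all $\tau\in[p/2,(1+\delta)p]$,}
\[ e^{-2p}\le\liminf\,\inf P(\pi_0\in\C_\tau)\le\limsup\,\inf P(\pi_0\in\C_{\tau,\delta})\le e^{-\delta p}. \]

The upper bound applies to the OEL and the first-order EEL at any fixed nominal level. It also applies to any correction that keeps the critical value below $(1+\delta)p$ and the expansion factor in $[1,1+\delta]$. The unfavourable populations depend on $m$ and $n$ and are strongly heteroscedastic, so there is no conflict with limit theorems for fixed populations. The cause is curvature of the null hypothesis, whose effect on minimum distance tests was studied by Andrews and Mikusheva (2016).

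\section{Appendix}

We identify an observation with its residual function $y-x^T\theta$, which we call a \emph{row}. Any affine function of $\theta$ is a row. If $T$ is an invertible affine map, composing all rows with $T^{-1}$ replaces the fit $\beta(w)$ by $T\beta(w)$ and preserves general position. We call $D(w)$ the \emph{cost} of $w$. With $\psi(v)=v-1-\log v\ge0$, we have
\begin{equation} D(w)=2\sum\psi(mw_i), \label{cost} \end{equation}
and $\{D\le\tau\}$ is compact and convex. We use three standard continuity facts.

(F1) If the $x_i$ span $\R^p$, then $\beta(w)$ is continuous in the data, uniformly on $\{D\le\tau\}$.

(F2) In general position, $\beta(w)$ is bounded, and is continuous in the data uniformly over all $w$. Indeed, by Jacobi's formula, $\beta(w)$ is the average of the exact fits to the subsets $I$ of $p$ observations, with weights proportional to $\det(x_i:i\in I)^2\prod_{i\in I}w_i$. None of these determinants vanishes.

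(F3) If $0$ is interior to the convex hull of the $g_i(\theta)$, then (Owen, 1990)
\begin{equation} l_A(\theta)=2\max_\lambda\sum\log\{1+\lambda^Tg_i(\theta)\}, \label{dual} \end{equation}
with optimal weights $mw_i=1/\{1+\lambda^Tg_i(\theta)\}$. By the implicit function theorem, $l_A$ is then locally a smooth function of $\theta$ and the data.

Since general position is open and dense, our examples need not be in general position, provided that the properties we use survive small perturbations.

\head{Proof of Theorem 1}\\[0.05in]
At $\theta=\beta_A(w)$ the residuals are not all zero, so $\sum w_ig_i(\theta)=0$ is a non-trivial linear relation among the $x_i$. It must have at least $p+1$ non-zero terms. Hence the $g_i(\theta)$ span $\R^p$ and (F3) applies. The derivative of $\beta_A$ in direction $\dot w$ is $\Sigma(w)^{-1}\sum\dot w_ig_i(\theta)$. Subtracting a multiple of $w$ from $\dot w$ makes its sum zero without changing this derivative. Thus $\beta_A$ is a submersion, and $\beta_A$, $\beta_B$ and $\Delta$ are open mappings.

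(i) By (\ref{dual}), $\nabla l_A=-2m\Sigma(w)\lambda$. This vanishes only if $\lambda=0$, that is, at the least squares estimate. There the Hessian is the positive definite matrix
\begin{equation} 2m\hat\Sigma\hat\Omega^{-1}\hat\Sigma,\qquad \hat\Sigma=m^{-1}\sum x_ix_i^T,\quad\hat\Omega=m^{-1}\sum g_ig_i^T. \label{hess} \end{equation}
The sublevel sets $\beta_A(\{D\le\tau\})$ are compact. By the Morse lemma, $\{l_A\le\tau_0\}$ is a ball for small $\tau_0$. The flow of $\nabla l_A/\|\nabla l_A\|^2$ identifies $\{\tau_0\le l_A<\infty\}$ with $\{l_A=\tau_0\}\times[\tau_0,\infty)$, level by level. This proves (i).

(ii) The set $\{l<\tau\}$ is the image under $\Delta$ of the open convex set $\{D(w)+D(w')<\tau\}$, and $\C_\tau$ is the image of its compact closure. So $\{l<\tau\}$ is open and connected, and $\C_\tau$ is compact and is its closure. The assertions about $\Pi$, continuity and $c(\tau)$ follow. The constraint on the weights is a polynomial inequality and $\Delta$ is rational, so $\C_\tau$ is semialgebraic. Every compact semialgebraic set has a finite triangulation (Bochnak et al., 1998, Section 9.2).

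(iii) For $p=1$, $\Pi$ is an open interval. Let $p=2$ and $\pi\notin\Pi$. The non-vanishing function $\Delta-\pi$ has a continuous argument on the convex set of all weights. We show that this argument is constant on the fibres of $\Delta$. As $\Delta$ is open, the argument then descends to a continuous function on $\Pi$, so no loop in $\Pi$ winds around $\pi$. A planar domain with this property for every outside point is simply connected, and hence homeomorphic to $\R^2$.

Suppose that $\Delta(w_0,w'_0)=\Delta(w_1,w'_1)$. Put $a(s)=\beta_A\{(1-s)w_0+sw_1\}$, and define $b(t)$ likewise from sample $B$. Both curves have the same displacement $d$, and
\[ a(s)=a(0)+s\{(1-s)\Sigma(w_0)+s\Sigma(w_1)\}^{-1}\Sigma(w_1)d. \]
If $d=0$, both curves are constant and there is nothing to prove. Otherwise, take coordinates in which $\Sigma(w_0)=I$ and $\Sigma(w_1)=\mathrm{diag}(\mu_k)$. Then
\[ d^T\{a(s)-a(0)\}=\sum_k d_k^2\,\frac{s\mu_k}{1-s+s\mu_k} \]
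has a positive derivative on $[0,1]$. So some linear functional has a positive derivative along $a$, and likewise along $b$. After a small perturbation the two functionals are independent, and we use them as coordinates.

Now $G(s,t)=b(t)-a(s)-\pi$ does not vanish on $[0,1]^2$. Its first coordinate $G_1$ strictly decreases in $s$, its second coordinate $G_2$ strictly increases in $t$, and $G(0,0)=G(1,1)=(u,v)$, say. Let $\Gamma$ and $\Gamma'$ be the images of the boundary paths from $(0,0)$ to $(1,1)$ through $(1,0)$ and $(0,1)$, respectively. These loops have the same winding number $k$ about $0$. On $\Gamma$, the first leg has $G_1\le u$ and the second has $G_2\le v$. On $\Gamma'$, the first leg has $G_2\ge v$ and the second has $G_1\ge u$.
\begin{itemize}
\item If $u,v\le0$, then $\Gamma$ misses the open first quadrant. If $u,v\ge0$, then $\Gamma'$ misses the open third quadrant. In both cases $k=0$.
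\item If $u<0<v$, then $\Gamma$ can cross the positive horizontal axis only upwards, so $k\ge0$. Also $\Gamma'$ can cross the negative vertical axis only leftwards, so $k\le0$.
\item If $v<0<u$, then $\Gamma$ can cross the positive vertical axis only leftwards, so $k\ge0$. Also $\Gamma'$ can cross the negative horizontal axis only upwards, so $k\le0$.
\end{itemize}
Hence $k=0$, as required. $\Box$

\vspace{0.1in}
We need two constructions for the remaining proofs. The first makes the fit follow a recursion. The second confines it to a thin tube around a polygonal path.

\head{Lemma 1.} \emph{For $k=1,\dots,p$, let $U_k$ and $V_k$ be affine functions of $\theta_1,\dots,\theta_{k-1}$. Give the rows $\eps^k(U_k\pm V_k-\theta_k)$ total weights $W_k^\pm>0$, and put $\omega_k=(W_k^+-W_k^-)/(W_k^++W_k^-)$. As $\eps\to0$, the fit converges to the solution of}
\[ \theta_k=U_k+\omega_kV_k,\qquad k=1,\dots,p, \]
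\emph{uniformly on compact sets of positive weights.}

\head{Proof of Lemma 1}\\[0.05in]
The variable $\theta_j$ occurs only in rows with $k\ge j$. Divide the $j$th normal equation by $\eps^{2j}(W_j^++W_j^-)$. Its coefficients then differ by $O(\eps^2)$ from those of $\theta_j=U_j+\omega_jV_j$. The limiting system is triangular with unit diagonal. $\Box$

\vspace{0.1in}
For the second construction, fix $J$. Let $\Lambda=\mathrm{diag}(\eps,\eps^2,\dots,\eps^J)$ and $\nu_i=(1,i,\dots,i^{J-1})^T$. The \emph{staircase rows} on $\R^J$, with parameters $\eps$, $H$ and $R$, are $R$ copies of each row $1-\theta_j$, together with the $J$ \emph{special rows} $(RH)^{1/2}\nu_i^T\Lambda\theta$, $i=1,\dots,J$. The \emph{staircase} is the polygonal path
\[ S=\bigcup_{s=1}^J\{0\}^{s-1}\times[0,1]\times\{1\}^{J-s} \]
from $0$ to $\mathbf 1=(1,\dots,1)^T$.

\head{Lemma 2.} \emph{Give the staircase rows positive weights, not necessarily with sum one. Suppose that the average weight $q_j$ of the copies of $1-\theta_j$ satisfies $|q_j-1|\le\eps$ for each $j$. Let $u_i$ be $H$ times the weight of the $i$th special row, with ordered values $u_{(1)}\ge\dots\ge u_{(J)}$. For small $\eps$, the fit satisfies}
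\[ \theta_j=(1+\kappa_j)^{-1}+O(\eps),\qquad\text{where }\kappa_j\asymp\eps^{2j}u_{(j)}, \]
\emph{and it lies within $O(\eps)$ of $S$. All constants depend only on $J$.}

\head{Proof of Lemma 2}\\[0.05in]
Let $Q=\mathrm{diag}(q_j)$ and $G=\sum u_i\nu_i\nu_i^T$. The normal equations are $(Q+\Lambda G\Lambda)\theta=Q\mathbf 1$. By the Cauchy--Binet formula, every $j\times j$ minor of $G$ is $O(u_{(1)}\cdots u_{(j)})$. The leading principal minor $G_j$ has exactly this order, because each product of $j$ distinct $u_i$ enters it multiplied by the square of a non-zero Vandermonde determinant.

Write $G=U^T\mathrm{diag}(G_j/G_{j-1})U$, with $G_0=1$ and $U$ unit upper triangular. Each entry in row $j$ of $U$ is a $j\times j$ minor divided by $G_j$, so $U$ is bounded. Therefore $\tilde U=\Lambda^{-1}U\Lambda=I+O(\eps)$, and
\[ \Lambda G\Lambda=\tilde U^T\mathrm{diag}(\kappa_j)\tilde U,\qquad\kappa_j=\eps^{2j}G_j/G_{j-1}\asymp\eps^{2j}u_{(j)}. \]
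Multiplying the normal equations by $(\tilde U^T)^{-1}$ gives
\[ \{\mathrm{diag}(1+\kappa_j)+O(\eps)\}\tilde U\theta=\mathbf 1+O(\eps). \]
The inverse of the diagonal matrix has norm at most one, so the formula for $\theta_j$ follows.

Finally, $\kappa_{j+1}=O(\eps^2\kappa_j)$. Let $s$ be the first index with $\kappa_s\le1/\eps$, or $s=J$ if there is none. Then $\theta_j=O(\eps)$ for $j<s$ and $\theta_j=1+O(\eps)$ for $j>s$, while $\theta_s$ is within $O(\eps)$ of $[0,1]$. $\Box$

\vspace{0.1in}
We apply Lemma 2 with weights $mw_i$. By (\ref{cost}) and Jensen's inequality, $D(w)\ge2R\psi(q_j)$. So, for given $\tau$ and $\eps$, its hypothesis holds throughout $\{D\le\tau\}$ once $R$ is large.

Suppose also that $H\ge\eps^{-2J-1}$. Lower the values $mw_i$ of all special rows together from $1$ to $1/H$, and share the freed weight equally among the other rows. We call this the \emph{sweep}. Its cost is at most $2J\log H$. For large $R$, the fit moves continuously from $O(\eps)$ to $\mathbf 1+O(\eps)$ and stays within $O(\eps)$ of $S$. Since $\sum\theta_j$ is arc length along $S$, the fit passes within $O(\eps)$ of every point of $S$.

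\head{Proof of Theorem 2}\\[0.05in]
Parts (i) and (ii) use the same choice of sample $B$. Let $L:\R^p\to\mathbb C$ be affine with linear part $L_0$, let $d\in\ker L_0$, and let $\rho,\tau>0$. Take any sample of size $n$ in general position with least squares estimate $0$. Its domain is bounded and $\{l_B<\tau/2\}$ is a neighbourhood of $0$. Stretch $\ker L_0$ and shrink a complementary subspace. This gives a sample for which
\begin{equation} \sup_{w'}|L_0\beta_B(w')|<\rho,\qquad l_B<\tau/2\ \text{ on }\mathcal U, \label{needle} \end{equation}
where $\mathcal U$ is a compact convex neighbourhood of the segment $[0,d]$. By (F2) and (F3), these properties survive small perturbations.

The first property implies that $L\{-\Delta(w,w')\}\ne0$ whenever $|L\beta_A(w)|\ge\rho$. The second lets us close a path. Let $a(s)$, $0\le s\le1$, be a path of fits from sample $A$ with $a(1)-a(0)\in\mathcal U$. Follow $-a(s)$ by the segment $t\{a(1)-a(0)\}-a(1)$, $0\le t\le1$. This is a loop in $\Pi$, and it lies in $\C_\tau$ if the path has cost at most $\tau/2$. Its image under $\pi\mapsto L(-\pi)$ is the curve $La(s)$ closed by a chord.

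(i) Take distinct numbers $t_1,\dots,t_m$ that include $\pm1,\pm2,\pm3$. Let $x_i=(1,t_i,\dots,t_i^{p-1})^T$ and $y_i=t_i^p$. This sample is in general position. Put
\[ P_\theta(t)=t^p-\sum_{k=1}^p\theta_kt^{k-1},\qquad L\theta=P_\theta(\im),\qquad\im=\sqrt{-1}. \]
For $\theta=\beta_A(w)$, the normal equations say that $P_\theta$ is the monic orthogonal polynomial of degree $p$ for the weights $w$. Its zeros $z_1,\dots,z_p$ are therefore real. Hence $|L\beta_A(w)|\ge1$ for all $w$. Also $\sum_k\arg(\im-z_k)$, with each term between $0^\circ$ and $180^\circ$, is a continuous argument of $L\beta_A(w)$.

Fix $p-3$ design points other than $\pm1,\pm2,\pm3$. As the weights approach equal weights on these points and $-1,-2,-3$, the zeros tend to those $p$ points. The same holds with $1,2,3$. Now
\[ (\im+1)(\im+2)(\im+3)=10\,\im=(\im-1)(\im-2)(\im-3), \]
and the arguments of the factors sum to $90^\circ$ on the left and $450^\circ$ on the right. Thus the two limiting fits differ by some $d\in\ker L_0$, while their arguments differ by one full turn.

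Choose sample $B$ as in (\ref{needle}) with $\rho=1/2$ and $\tau=1$. Join two positive weight vectors close to the two limits by a segment, and close the resulting path. The function $L(-\pi)$ has no zero on $\Pi$ and winds once around $0$ along this loop. Hence $\Pi$ is not simply connected. By (F2), this persists under small perturbations. Multiplying rows by non-zero constants does not change $\Pi$, so the open set may be enlarged to contain data with an intercept.

(ii) Use the $2p$ rows of Lemma 1 and $m-2p$ zero rows, with limiting recursion
\[ \theta_1=\xi_1,\quad\theta_2=1+\xi_2\theta_1,\quad\theta_3=\theta_1+\xi_3\theta_2,\quad\theta_k=\xi_k\ \ (k>3), \]
where $\xi=b\omega$. Weights $(1\pm\omega_k)/m$ on these rows and $1/m$ on the zero rows have cost $-2\sum\log(1-\omega_k^2)$. Choose $b$ so large that this is less than $\tau/2$ whenever $\max|\xi_k|\le2$.

Let $L\theta=\theta_2+\im\theta_3$. In the recursion, $\theta_2=0$ implies $\theta_3=\theta_1\ne0$. So $|L\theta|\ge2\rho$ for some $\rho>0$ and all $\omega\in[-1,1]^p$. Keep $\xi_k=0$ for $k>3$, and move $(\xi_1,\xi_2,\xi_3)$ along the polygon through
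\[ (-1,2,-1),\ (-1,2,0),\ (-1,0,0),\ (1,0,0),\ (1,-2,0),\ (1,-2,1). \]
Then $L\theta$ runs once around the square with corners $\pm1\pm\im$, starting and ending at $-1$. The displacement of $\theta$ is $d=(2,0,\dots,0)^T$. Choose sample $B$ as in (\ref{needle}), and then choose $\eps$ small. The function $L(-\pi)$ has no zero on $\C_\tau$ and winds once along a loop in $\C_\tau$. By (F1), this persists under small perturbations.

(iii) Let each sample consist of the staircase rows with $J=2$, and let $\tau=5\log H$. Transform the samples linearly so that the staircases for $-\beta_A$ and $\beta_B$ become
\[ (0,0)\to(1,0)\to(-1,2)\qquad\text{and}\qquad(0,0)\to(-1,0)\to(1,2). \]
Choose $\eps$ small, then $H$ large, and then $R$ large.

Call a special row weak if $u_i\le\eps^{-5}$. By (\ref{cost}), each weak row costs at least $2\log H+10\log\eps-2$. So a total cost of at most $\tau$ allows at most two weak rows in the two samples together. By Lemma 2, a sample with no weak row has its fit within $O(\eps)$ of $0$. A sample with one weak row has its fit within $O(\eps)$ of the first edge. The sum of the two first edges equals their union. Hence $\C_\tau$ lies within $O(\eps)$ of the union of the two paths, and it misses $(0,1/2)$.

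Sweeping one sample at a time costs at most $4\log H$. This gives two curves in $\C_\tau$ that start at $\tilde\pi$ and run along the two paths. The paths cross transversally at $(0,1)$, so the curves meet near that point and form a loop around $(0,1/2)$. By (F1), all of this holds on an open set of data in general position.

For such data, let $O$ be the component of $\R^2\setminus\C_\tau$ that contains $(0,1/2)$. The loop winds around every point of $O$. So $O$ is bounded and, by Theorem 1(iii), lies in $\Pi$. Since $l>\tau$ on $O$ and $l\le\tau$ on its boundary, $l$ has a local maximum in $O$. $\Box$

\head{Proof of Corollary 1}\\[0.05in]
By invariance of domain, a continuous bijection from the open set $\Pi$ onto $\R^p$ is a homeomorphism. Theorems 1(iii) and 2(i) therefore give the first assertion, and show that the surjection $h$ is not injective.

A domain that is not simply connected is not star-shaped. So some ray $\tilde\pi+tu$ first leaves $\Pi$ at $t_0>0$ and later returns. As the regions $\C_\tau$ are compact, $t\{1+l(\tilde\pi+tu)/(2N)\}$ attains a finite minimum $r$ over $t\ge t_0$, at some $t_1>t_0$. For $0<s<r$, every preimage of $\tilde\pi+su$ has $t<t_0$, so $l^*(\tilde\pi+su)\ge2N(s/t_0-1)$. But $l^*(\tilde\pi+ru)\le2N(r/t_1-1)$. Hence $l^*$ is discontinuous at $\tilde\pi+ru$. $\Box$

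\head{Proof of Theorem 3}\\[0.05in]
We choose a set $M$ with the homotopy type of $K$, and construct data for which $l(\pi)/p$ behaves like the squared distance from $\pi$ to $M$.

\vspace{0.05in}\noindent Step 1. Embed $K$ in some $\R^d$ and let $M$ be a smooth regular neighbourhood of it (Hirsch, 1962). Thus $M$ is a compact connected domain with smooth boundary, and is homotopy equivalent to $K$. Dilate $M$ so that each boundary point has an exterior tangent ball of radius $100$, and each point within distance $3$ of $M$ has a unique nearest point in $M$.

Regard $\R^d$ as the first $d$ coordinates of $\R^p$. Nearest points remain unique, and hence continuous, within distance $3$. Suppose that $z$ is nearest to $z+tu$, where $\|u\|=1$ and $t>0$. The $\R^d$ component of $u$ is zero or an outward normal of length at most one. The exterior ball therefore gives
\begin{equation} u^T(z'-z)\le\|z'-z\|^2/200\qquad\text{for all }z'\in M. \label{reach} \end{equation}
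Put $\eta=0.01$. We shall construct data with an intercept such that:
\begin{itemize}
\item[(a)] if $D(w)\le2p$, then $\mathrm{dist}\{-\beta_A(w),M\}<\eta$;
\item[(b)] for each $z\in M$, there is a $w$ with $D(w)<\eta p$ and $\|z+\beta_A(w)\|<\eta$;
\item[(c)] for $\|\theta\|\le3$, (F3) applies to sample $B$, and
\[ \big|l_B(\theta)/p-\|\theta\|^2\big|<\eta,\qquad\|\nabla l_B(\theta)/p-2\theta\|<\eta. \]
\end{itemize}
These properties survive small perturbations, by (F1), (F3) and compactness. The set $\{l_B\le2p\}$ is connected. By (c), it contains $0$ and misses the sphere $\|\theta\|=2$, so it lies inside that sphere.

\vspace{0.05in}\noindent Step 2. We construct sample $A$. Since $M$ is compact and path connected, there is a polygonal path with $J\ge d$ edges at Hausdorff distance less than $\eta/2$ from $-M$. Regard it as a path in $\R^J$ and perturb it so that its edges are linearly independent. It is then $TS$ for an invertible affine map $T$ of $\R^J$.

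Choose $\eps$ so small that the $O(\eps)$ errors in Lemma 2 and in the sweep, after applying $T$, are less than $\eta/4$. Let $H=\eps^{-2J-1}$, and choose $p_0>J$ with $2J\log H<\eta p_0$. Given $p\ge p_0$, choose $R$ so that Lemma 2 applies whenever the cost is at most $2p$.

Let $r_1,\dots,r_{m_0}$ be the staircase rows composed with $T^{-1}$, together with the rows $\theta_j$ for $J<j<p$. Sample $A$ consists of the rows $r_i-\theta_p$ and $m-m_0$ copies of the row $-\theta_p$. Thus $\theta_p$ is the coefficient of an intercept.

If $D(w)\le2p$, then by (\ref{cost}) all $mw_i$ lie in a compact subinterval of $(0,\infty)$ that does not depend on $m$. As $m\to\infty$, the sum of $mw_i$ over the copies of $-\theta_p$ tends to infinity, while the minimized weighted sum of squares stays bounded. So the fitted $\theta_p$ tends to $0$, and the other fitted coordinates approach the minimizer of $\sum_{i\le m_0}mw_ir_i^2$. Both limits are uniform on $\{D\le2p\}$. For large $m$, Lemma 2 now gives (a), and the sweep gives (b).

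\vspace{0.05in}\noindent Step 3. We construct sample $B$. Put $s=(n/p)^{1/2}$. Take $\lfloor n/2^p\rfloor$ copies of each observation with $x\in\{-1,1\}^{p-1}\times\{1\}$ and $y=\pm s$. Let the remaining observations have $x=(0,\dots,0,1)^T$ and $y=0$. The least squares estimate is $0$.

By (\ref{dual}), $F_n(\vartheta)=l_B(s\vartheta)/n$ depends on $n$ only through the relative frequencies of these finitely many types of observation, and the frequencies converge. By the implicit function theorem, $F_n$ has uniformly bounded third derivatives on a fixed neighbourhood of $0$. Its value and gradient vanish at $0$, and by (\ref{hess}) its Hessian there tends to $2I$. Hence $l_B(\theta)=nF_n(\theta/s)$ converges to $p\|\theta\|^2$, together with its gradient, uniformly on bounded sets. This gives (c) for large $n$.

\vspace{0.05in}\noindent Step 4. Suppose that (a)--(c) hold and that $p/2\le\tau\le2p$. If $\mathrm{dist}(\pi,M)\le1/2$, then (\ref{oel}), (b) and (c) give
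\[ l(\pi)/p\le\eta+(1/2+\eta)^2+\eta<1/2. \]
So $\C_\tau$ contains all points within distance $1/2$ of $M$.

Now let $\pi\in\C_\tau$ be at distance $t_0>1/2$ from $M$. Let $w$ be optimal in (\ref{oel}), and put $b=-\beta_A(w)$. Then $\|\pi-b\|<2$, and by (a) there is a $z'\in M$ with $\|b-z'\|<\eta$. Hence $t_0<2.01$. Write $\pi=z+t_0u$, where $z$ is the nearest point of $M$. Then $\|z'-z\|<4.02$. For $1/2\le t\le t_0$, (\ref{reach}) gives
\[ u^T(z+tu-b)\ge\tfrac12-\eta-4.02^2/200>0.4. \]
Thus $\|z+tu-b\|$ increases with $t$ on this interval, and so stays below $2$. By (c), the derivative of $l_B(z+tu-b)$ in $t$ is at least $(0.8-\eta)p>0$. Therefore
\[ l(z+tu)\le D(w)+l_B(z+tu-b)\le l(\pi)\le\tau. \]
We have shown that $\C_\tau$ contains the segment from each of its points to the nearest point of $M$. Moving along these segments is a deformation retraction of $\C_\tau$ onto $M$.

\vspace{0.05in}\noindent Step 5. Let $\pi,\pi'\in\C_\tau$. If $\|\pi-\pi'\|\le1$, use in (\ref{oel}) for $\pi'$ the weights $w$ that are optimal for $\pi$. By (c), $l(\pi')-l(\pi)\le7p\|\pi-\pi'\|$. The same inequality is trivial if $\|\pi-\pi'\|>1$. The diameter of $\C_\tau$ is at most $\mathrm{diam}(M)+5$. Hence
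\[ h(\pi)-\pi=l(\pi)(\pi-\tilde\pi)/(2N) \]
has Lipschitz constant less than one on $\C_\tau$ when $N$ is large. So $h$ is injective on this compact set, and $\C^*_\tau$ is homeomorphic to $\C_\tau$. $\Box$

\head{Proof of Theorem 4}\\[0.05in]
It suffices to consider an arbitrary sequence of populations. Put $G_i=\Omega^{-1/2}g_i(\theta_0)$ and $Z=m^{-1/2}\sum G_i$. By (\ref{class}), $Z\to N(0,I_p)$ in distribution and $m^{-1}\sum G_iG_i^T\to I_p$ in probability.

(i) Uniformly for bounded $t$,
\[ \sum\log(1+m^{-1/2}t^TG_i)=t^TZ-\|t\|^2/2+o_p(1). \]
By concavity and (\ref{dual}), $l_A(\theta_0)=\|Z\|^2+o_p(1)$.

(ii) Let $G$ be the matrix with rows $G_i^T$. Let $\mathsf H$ be the orthogonal projection of $\R^m$ onto the span of $\mathbf 1$ and the vectors $(x_{ij}x_{ik})_{i\le m}$, $1\le j,k\le p$. Given the covariates, the $G_i$ are independent with mean zero. So the expected squared Frobenius norm of $\mathsf HG$ is at most $4p(p^2+1)$. Hence the rows of $G^*=(I-\mathsf H)G$ are uniformly $O_p(1)$, and $V=G^TG^*/m\to I_p$ in probability.

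For $t=O_p(1)$, define weights by $mw=\mathbf 1+m^{-1/2}G^*V^{-1}t$. They sum to one and are positive with probability tending to one. They satisfy $\Sigma(w)=\hat\Sigma$, and
\[ D(w)=\|t\|^2+o_p(1),\qquad\beta_A(w)=\theta_0+\Gamma(Z+t), \]
where $\Gamma=m^{-1/2}\hat\Sigma^{-1}\Omega^{1/2}$. Define $Z'$ and $\Gamma'$ likewise from sample $B$. Then $l(\pi_0)$ is at most $o_p(1)$ plus the squared distance from $(Z,Z')$ to the subspace $\{(z,z'):\Gamma z=\Gamma'z'\}$. This subspace has dimension $p$ and depends on the data only through the covariates. By Lindeberg's theorem, the conditional law of $(Z,Z')$ given the covariates converges in probability to $N(0,I_{2p})$. So the squared distance converges in distribution to $\chi^2_p$. $\Box$

\head{Proof of Theorem 5}\\[0.05in]
The statistic $l(\pi_0)$ is at most the sum of the two one-sample statistics at the true values. By Theorem 4(i), the limiting coverage is therefore at least
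\[ P(\chi^2_{2p}\le p/2)=P\{\mathrm{Poisson}(p/4)\ge p\}\ge e^{-p/4}(p/4)^p/p!\ge e^{-2p}. \]
We prove the upper bound in three steps.

\vspace{0.05in}\noindent Step 1. For a standard normal $\zeta$, $E|1+a\zeta|^{1/2}=1-a^2/8+O(a^3)$ as $a\downarrow0$. Fix $a>0$ for which this expectation equals $1-3\nu$ with $\nu>0$. Fix $\eta\in(0,1)$ with $(a^2\eta)^{1/4}\le\nu$. Let $\mathcal E$ be the open set of $(Z,Z')\in\R^{2p}$ such that
\[ \frac1p\sum_{k=1}^p|1+aZ_k|^{1/2}<1-2\nu,\qquad\sum_{k<p}(Z'_k)^2>(1-\eta/2)p. \]
By Chernoff's bound, we can fix $\delta\in(0,1)$ so that $\mathcal E$ has standard normal probability at least $1-e^{-\delta p}$ for all large $p$, and so that
\begin{equation} \eta+\frac{1-\eta/2}{(1+\delta)^2}>1+\delta. \label{delta} \end{equation}
Let $F(\xi)=\prod_{k\le p}(1+a\xi_k)$. If $(Z,Z')\in\mathcal E$ and $\|\xi-Z\|^2\le\eta p$, then the arithmetic-geometric mean inequality and Jensen's inequality give
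\[ |F(\xi)|^{1/(2p)}\le\frac1p\sum_k\big\{|1+aZ_k|^{1/2}+|a(\xi_k-Z_k)|^{1/2}\big\}\le1-\nu. \]
For large $p$, it follows that $|F(\xi)|\le1/10$.

\vspace{0.05in}\noindent Step 2. Put $b=a(m/p)^{1/2}$. Let population $A$ be uniform on the $2p$ rows of Lemma 1, with $U_1=1$, $U_k=\theta_{k-1}$ for $k>1$, and $V_k=bU_k$. With $\xi_k=(m/p)^{1/2}\omega_k$, the limiting fit is
\[ \theta_k=\prod_{j\le k}(1+a\xi_j), \]
and the limiting true parameter is $\mathbf 1$. Let $e_k$ be the $k$th coordinate vector and let $\Lambda=\mathrm{diag}(\eps,\dots,\eps^p)$. On the row labelled $(k,\pm)$, we have $\Lambda^{-1}x\to e_k$ and $\Lambda^{-2}g\to\pm be_k$ as $\eps\to0$. The norms in (\ref{class}) are invariant under invertible linear transformations of $x$ and of $g$, so both tend to $\sqrt p$.

Let population $B$ be uniform on the $2p$ observations $x=e_k$, $y=\pm s_k(n/p)^{1/2}$, where $s_k=N$ for $k<p$ and $s_p=1/N$. Its true parameter is $0$, and both norms in (\ref{class}) equal $\sqrt p$. Its fit has coordinates $s_k\xi'_k$, where $\xi'_k=(n/p)^{1/2}\omega'_k$ and $\omega'_k$ is defined as in Lemma 1.

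For each $m$ and $n$, choose $\eps$ small, and then spread every atom uniformly over a sufficiently small ball. There are finitely many sequences of labels, and $\{D\le2p\}$ is compact. So we can arrange the following. Both populations belong to $\mathcal P_p$, and their true parameters are within $1/N$ of $\mathbf 1$ and $0$. Moreover, whenever every label occurs, all fits of cost at most $2p$ are within $1/N$ of the formulas above.

\vspace{0.05in}\noindent Step 3. Every label occurs with probability tending to one. Let $\hat\omega$, $Z$ and $Z'$ be the values of $\omega$, $\xi$ and $\xi'$ at uniform weights. Then $(Z,Z')\to N(0,I_{2p})$ in distribution. Let $m_k^\pm$ be the label counts in sample $A$. Jensen's inequality, the chain rule for relative entropy and Pinsker's inequality give
\begin{align*}
D(w)&\ge2\sum_{k,\pm}m_k^\pm\log\frac{m_k^\pm}{mW_k^\pm}\\
&\ge\sum_k(m_k^++m_k^-)(\omega_k-\hat\omega_k)^2=\{1+o_p(1)\}\|\xi-Z\|^2,
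\end{align*}
uniformly in $w$. The same holds for sample $B$. In particular, $\xi$, $\xi'$ and $\beta_A(w)$ are uniformly $O_p(1)$ at cost at most $2p$.

Suppose that $(Z,Z')\in\mathcal E$ and $\pi_0\in\C_{\tau,\delta}$. Then
\[ \pi_0-\tilde\pi=\gamma\{\Delta(w,w')-\tilde\pi\} \]
for some $\gamma\in[1,1+\delta]$ and some weights of total cost at most $\tau$. The first $p-1$ coordinates of this equation, divided by $N$, give $\xi'_k-Z'_k=-Z'_k/\gamma+o_p(1)$. The last coordinate gives
\[ 1=\gamma F(\xi)-(\gamma-1)F(Z)+o_p(1). \]
By Step 1, this forces $\|\xi-Z\|^2>\eta p$, outside an event whose probability tends to zero. The total cost is then at least
\[ \eta p+(1-\eta/2)p/(1+\delta)^2-o_p(1), \]
which exceeds $\tau$ with probability tending to one, by (\ref{delta}). Hence $P(\pi_0\in\C_{\tau,\delta})\le P\{(Z,Z')\notin\mathcal E\}+o(1)$. Since $\mathcal E$ is open, the upper limit of the right-hand side is at most $e^{-\delta p}$. $\Box$

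\vspace{0.1in}
\noindent{\em Remark.} The dimension $p_0$ in Theorem 3 depends on $K$, and we have not tried to minimize it. The planar hole in Theorem 2(iii) uses a large critical value. We do not know whether planar holes occur at every critical value, nor do we know the best constants in the exponents of Theorem 5.

\vspace{0.3in}
\noindent{\bf References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Andrews, I., Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. \emph{Econometrica} 84, 1249--1264.
\item Ben-Tal, A., Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.} 139, 165--170.
\item Bochnak, J., Coste, M., Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\item Chamberlain, G., Leamer, E.E. (1976). Matrix weighted averages and posterior bounds. \emph{J. R. Stat. Soc. B} 38, 73--84.
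\item Ciuperca, G., Salloum, Z. (2015). Empirical likelihood test for high-dimensional two-sample model. arXiv:1504.05690.
\item Dong, X. (2008). The bounded complex of a uniform affine oriented matroid is a ball. \emph{J. Combin. Theory A} 115, 651--661.
\item Hall, P., La Scala, B. (1990). Methodology and algorithms of empirical likelihood. \emph{Int. Stat. Rev.} 58, 109--127.
\item Hirsch, M.W. (1962). Smooth regular neighborhoods. \emph{Ann. of Math.} 76, 524--530.
\item Niyogi, P., Smale, S., Weinberger, S. (2008). Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput. Geom.} 39, 419--441.
\item Owen, A.B. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.
\item Owen, A.B. (1991). Empirical likelihood for linear models. \emph{Ann. Statist.} 19, 1725--1747.
\item Owen, A.B. (2001). \emph{Empirical Likelihood}. Chapman and Hall/CRC.
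\item Qin, J., Lawless, J. (1994). Empirical likelihood and general estimating equations. \emph{Ann. Statist.} 22, 300--325.
\item Toussaint, G.T., ElGindy, H.A. (1984). Separation of two monotone polygons in linear time. \emph{Robotica} 2, 215--220.
\item Tsao, M., Wu, F. (2013). Empirical likelihood on the full parameter space. \emph{Ann. Statist.} 41, 2176--2196.
\item Tsao, M., Wu, F. (2014a). Extended empirical likelihood for estimating equations. \emph{Biometrika} 101, 703--710.
\item Tsao, M., Wu, F. (2014b). Two-sample extended empirical likelihood for estimating equations. arXiv:1412.7206.
\item Wu, F., Tsao, M. (2013). Multivariate two-sample extended empirical likelihood. arXiv:1307.2297.
\item Zi, X., Zou, C., Liu, Y. (2012). Two-sample empirical likelihood method for difference between coefficients in linear regression model. \emph{Statist. Papers} 53, 83--93.
\end{list}

\end{document}
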